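# Local Optimality of Least Squares over Hölder Balls: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a Hölder ball of smoothness $\beta>d/2$ is minimax optimal in mean square, but this says little about a given point or a shifted test distribution. We determine when the same estimator attains the optimal local rate at every point, for every doubling design and every regression function in the ball. It does so if and only if $d=1$ and $\beta$ is an integer. The positive result follows from an exponential decay estimate that holds whichever constraints are active. In every other case, active constraints can carry the noise of a large region to one location, and the estimator loses a power of the sample size. Finally, for $d\ge2$ and integer $\beta\ge 6d$, least squares misses the minimax sup-norm rate by a power of the sample size even under the uniform design.

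## I. Introduction

Least squares is the default way to fit a regression function. Its classical guarantees bound the error averaged over the training distribution [14]. Under covariate shift, the test distribution may concentrate anywhere, so one needs a bound at every point. Ideally, the error at $x$ should depend only on how much data lies near $x$. We call this property local optimality. It is hard to establish because the estimator solves a single global problem, whose constraints link distant observations.

Schmidt-Hieber and Zamolodtchikov [10] proved such a bound for univariate 1-Lipschitz functions and suggested that it should extend beyond Lipschitz classes. However, their theorem requires the true Lipschitz constant to be at most $1-\delta$, and its constant diverges as $\delta\to0$. It therefore does not cover the class being fitted. This paper asks *for which smoothness and dimension least squares is locally optimal over the whole Hölder ball on which it is defined.*

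On the line, least squares under $|f^{(k)}|\le1$ is an optimal control problem: a chain of $k$ integrators tracks the data with a bounded input. Under suitable regularity, the sensitivity of such problems to a perturbation decays exponentially with distance [11]. We prove a global estimate of this kind, in which distance is counted in blocks determined by the zeros of the Lagrange multiplier.

For fractional smoothness or several variables, the constraints are linearly dependent. We show that they can then tie many noisy regions to the same few points. Fitting all that noise is worth more to the objective than accuracy at those points.

*Contributions.* First, we prove local optimality on the line for every integer smoothness, with no slack condition (Theorem IV.1). Second, we show that it fails by a polynomial factor for every other pair $(\beta,d)$ with $\beta>d/2$, at a fixed design and regression function (Theorem IV.2). Third, we show that in every dimension $d\ge2$ the failure occurs under the uniform design as well, for large integer smoothness (Theorem IV.3).

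### A. Related Work

The closest work is [10], which argues by local perturbations of the fit. The preprint [13] develops that method further and extends it to multivariate Lipschitz classes. Estimators designed to be local are known to attain optimal uniform and design-dependent rates [12], [6]. Our question concerns plain least squares and includes the boundary of the ball.

Least squares can be suboptimal in mean square for very large classes [2], [8] and for specially built convex sets [4]. Constrained kernel regression can be suboptimal under covariate shift [9]. In contrast, our lower bounds concern ordinary Hölder balls, in the range where the mean square rate is optimal.

Several ingredients come from earlier work. Exponentially weighted energy estimates go back to Agmon [1], and exponential decay for spline projections appears in [5]. Sup-norm stability over all active sets is used for convex regression in [16]. Integrated residuals are the standard dual description of shape-constrained estimators [7].

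*Notation.* Let $\Omega=[0,1]^d$, $\lambda=\log n$ and $\bar h=n^{-1/(2\beta+d)}$. The set $B(x,r)$ is the sup-norm ball intersected with $\Omega$. For a set $I$, $N(I)$ counts the design points in $I$, and $\|g\|_I^2=\sum_{X_i\in I}g(X_i)^2$. We write $P_n$ for the sample average and $\|\cdot\|_P$ for the $L^2(P)$ norm. Constants $c,C>0$ may change between lines and never depend on $n$.

*Paper organization.* Section II defines the problem, and Section III develops the two main tools. Section IV states the results, Section V describes the counterexamples, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Nonparametric regression and local optimality

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i\le n$. The $X_i$ are i.i.d. with law $P$ on $\Omega$. The $\varepsilon_i$ are i.i.d. standard Gaussian and independent of the design.

Write $\beta=q+\alpha$ with $q$ an integer and $\alpha\in(0,1]$. The Hölder ball is
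$$\mathcal F_\beta=\{f\in C^q(\Omega):\ |\partial^\gamma f(x)-\partial^\gamma f(x')|\le\|x-x'\|_1^\alpha\ \text{ for all }x,x'\text{ and }|\gamma|=q\}.$$
For an integer $\beta=k$, this says that every partial derivative of order $k$ is bounded by $1$ almost everywhere. Throughout, $\beta>d/2$ and $f_0\in\mathcal F_\beta$.

A least squares estimator (LSE) is any minimizer $\hat f$ of $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F_\beta$. We put $e=\hat f-f_0$. All results hold for every minimizer.

**Assumption 1.** $P$ has a Lebesgue density, and $P(B(x,2r))\le D\,P(B(x,r))$ for all $x\in\Omega$ and $r>0$.

As in [10], define the local bandwidth $h(x)$ and the local rate $t_n(x)$ by
$$n\,h(x)^{2\beta}P\big(B(x,h(x))\big)=\lambda,\qquad t_n(x)=h(x)^\beta. \tag{1}$$
For the uniform design, $t_n\asymp(\lambda/n)^{\beta/(2\beta+d)}$ is the minimax sup-norm rate [12]. In general, the usual two-point argument shows that $t_n(x)$ cannot be improved by more than a factor of order $\sqrt\lambda$. The following standard fact shows that it is attainable.

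**Proposition 1.** Under Assumption 1 and for large $n$, with probability at least $1-1/n$, the least squares polynomial of degree $q$ on $B(x,h(x))$ has error at most $Ct_n(x)$ at $x$, for all $x\in\Omega$.

**Definition 1.** The LSE is *locally optimal* for $(\beta,d)$ if, for every $P$ satisfying Assumption 1, there is $C$ such that
$$\inf_{f_0\in\mathcal F_\beta}\Pr\big(|e(x)|\le Ct_n(x)\text{ for all }x\in\Omega\big)\to1.$$

### B. Optimality condition and active constraints

Let $R_i=Y_i-\hat f(X_i)=\varepsilon_i-e(X_i)$. Since $\mathcal F_\beta$ is convex,
$$\sum_iR_i\,(f-\hat f)(X_i)\le0\qquad\text{for all }f\in\mathcal F_\beta. \tag{2}$$
If $\hat f$ or $f_0$ saturates a derivative bound along a segment, the corresponding derivative of $e$ has one sign there. We use this through a classical interpolation fact.

**Lemma 1.** Let $w\in W^{k,\infty}([t_0,t_k])$, where $t_0<\dots<t_k$, and let $w^{(k)}$ have one sign. Then $w$ lies between its Lagrange interpolants at $t_0,\dots,t_{k-1}$ and at $t_1,\dots,t_k$.

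## III. Sensitivity Framework for Least Squares

### A. Multiplier on the line

Let $d=1$ and let $\beta=k$ be an integer. Define
$$u(t)=\sum_iR_i\frac{(X_i-t)_+^{k-1}}{(k-1)!},\qquad t\in\mathbb R,$$
where $(s)_+^0=1\{s>0\}$. By (2), the residuals are orthogonal to polynomials of degree below $k$. Hence $u$ vanishes outside $[\min X_i,\max X_i]\subset(0,1)$. Taylor's formula also gives $\sum_iR_ig(X_i)=\int ug^{(k)}$ for $g\in W^{k,\infty}$.

Taking $f^{(k)}=\operatorname{sign}u$ in (2) yields, almost everywhere,
$$u\hat f^{(k)}=|u|,\qquad\text{and hence}\qquad u\,e^{(k)}\ge0. \tag{3}$$
For a smooth weight $\eta\ge0$, integrate $\int\eta u\,e^{(k)}\ge0$ by parts $k$ times. The derivative $u^{(k)}$ is the measure with mass $(-1)^kR_i$ at $X_i$, so
$$\sum_i\eta(X_i)e(X_i)^2\le\sum_i\eta(X_i)\varepsilon_ie(X_i)+\sum_{j=1}^k\binom kj\int\big|\eta^{(j)}u^{(k-j)}e\big|. \tag{4}$$
The weight multiplies the multiplier $u$, so we never have to construct a feasible local perturbation of $\hat f$. This is why no slack is needed.

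### B. Exponential decay across blocks

Call $t$ a *node* if $u(t-)u(t+)\le0$. For $k\ge2$, the nodes are the zeros of $u$.

Fix $x_0$ and put $I_0=B(x_0,h(x_0))$. Starting from its right endpoint $a_1$, and as long as $a_m<1$, define blocks as follows. If $a_m+h(a_m)\ge1$, then $I_m=[a_m,1]$ is a *terminal* block. Otherwise $I_m=[a_m,a_{m+1}]$, where
$$a_{m+1}=\inf\{b\ge a_m+h(a_m):\ [a_m,b]\text{ contains at least }k\text{ nodes}\}.$$
Define $I_{-1},I_{-2},\dots$ symmetrically. There are finitely many blocks, since $h\ge(\lambda/n)^{1/(2k)}$.

**Proposition 2.** Under Assumption 1, there are $\delta\in(0,1/2]$, $C$ and $n_0$, depending only on $k$ and $D$, such that the following holds. For $n\ge n_0$, with probability at least $1-1/n$, for every $x_0$,
$$\sum_m(1-\delta)^{|m|}\,\|e\|_{I_m}^2\le C\lambda.$$

Neighboring blocks may have very different lengths. The decay rate per block depends neither on these lengths nor on the active set.

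### C. Test inequality for lower bounds

The next lemma applies to all $\beta>d/2$. It says that the error must correlate with any feasible family that can fit enough noise.

**Lemma 2.** For each $n$, let $f_0\in\mathcal F_\beta$ and $g_0,\dots,g_L$ be deterministic, with $g_1,\dots,g_L$ disjointly supported. Put
$$g_\omega=g_0+\sum_{l\ge1}\omega_lg_l,\qquad\Gamma=n^{-1/2}\sum_{l\ge1}\|g_l\|_P.$$
Suppose that $f_0+g_\omega\in\mathcal F_\beta$ for all $\omega\in\{0,1\}^L$, and that
$$\frac{\Gamma}{\bar h^{2\beta}}\to\infty,\qquad\sum_{l\ge0}\|g_l\|_P^2=o(n\Gamma^2),\qquad\max_{l\ge1}\frac{\|g_l\|_\infty}{\|g_l\|_P}=o(\sqrt n). \tag{5}$$
Then, with probability tending to one, either $\|e\|_\infty>1/\lambda$ or $\max_\omega\int e\,g_\omega\,dP\ge\Gamma/4$.

## IV. Theoretical Analysis for Least Squares

### A. Performance guarantee on the line

**Theorem IV.1.** Let $d=1$, let $\beta=k\ge1$ be an integer, and let Assumption 1 hold. There are $C$ and $n_0$, depending only on $k$ and $D$, such that for $n\ge n_0$ and every $f_0\in\mathcal F_k$, with probability at least $1-1/n$,
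$$|\hat f(x)-f_0(x)|\le C\,t_n(x)\qquad\text{for all }x\in[0,1].$$

On the same event, $\int e^2dQ\le C^2\int t_n^2\,dQ$ for every test distribution $Q$, although the estimator uses neither $P$ nor $Q$. For $k=1$, the theorem removes the slack condition of [10] for doubling designs.

### B. Lower bounds in all other cases

**Theorem IV.2.** Let $\beta>d/2$, and suppose that $d\ge2$ or that $\beta$ is not an integer. There are a design $P$ satisfying Assumption 1, a function $f_0\in\mathcal F_\beta$ and $c>0$, none depending on $n$, such that
$$\Pr\Big(\sup_{x\in\Omega}|e(x)|/t_n(x)\ge n^c\Big)\to1.$$

Thus, for $\beta>d/2$, **the LSE is locally optimal if and only if $d=1$ and $\beta$ is an integer.** By Proposition 1, the loss is caused by the estimator and not by the estimation problem.

The designs in Theorem IV.2 have power-law peaks. The next result needs no peaks.

**Theorem IV.3.** Let $d\ge2$, let $\beta=k\ge6d$ be an integer, and let $P$ be uniform. There are $c>0$ and functions $f_0=f_{0,n}\in\mathcal F_k$ such that
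$$\Pr\Big(\|e\|_\infty\ge c\,n^{-(k-1/65)/(2k+d)}\Big)\to1.$$

Hence the LSE is not sup-norm minimax over its own ball. We have not optimized the constants $6$ and $1/65$.

## V. Counterexamples

### A. Fractional smoothness: a cusp

Let $\alpha<1$ and $s(x)=x_1+\dots+x_d$. Fix any $\tau\in(0,d)$, and take
$$f_0=\frac{s^\beta}{(\alpha+1)\cdots(\alpha+q)},\qquad\text{with design density }p\propto s^{-\tau}.$$
The design is doubling, since $P(B(x,r))\asymp r^d(r+s(x))^{-\tau}$ for $r\le1$. Every derivative of $f_0$ of order $q$ equals $s^\alpha$. So $f_0\in\mathcal F_\beta$, and the constraint between $0$ and $x$ is active for every $x$. This gives
$$\partial_1^qe(x)\le\partial_1^qe(0)\qquad\text{for all }x\in\Omega. \tag{6}$$
We show that, up to logarithms, the extra data near the origin bring the LSE no gain over the rate $\bar h^\beta$.

### B. Integer smoothness: a rigid face

Let $d\ge2$ and $\beta=k$, so that $k\ge2$. Write points as $(x,y)\in[0,1]^{d-1}\times[0,1]$, and take
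$$f_0=-\frac{(-y)^k}{k!}+\Big(1-\frac y2\Big)\sum_{i<d}\frac{x_i^k}{k!}.$$
Then $\partial_y^kf_0=-(-1)^k$ and $\partial_i^kf_0=1-y/2$. All mixed derivatives of order $k$ are bounded by $1/2$. So $f_0\in\mathcal F_k$, and along axis-parallel lines,
$$(-1)^k\partial_y^ke\ge0\ \text{ on }\Omega,\qquad\partial_i^ke\le0\ \text{ on the face }y=0. \tag{7}$$
Let $P=\nu^{\otimes d}$, where $\nu$ has density proportional to $\sum_{i=0}^k|t-i/k|^{\tau-1}$ on $[0,1]$, and $\tau=\frac{2k-d}{2d(2k+d)}$. Sums and products of doubling measures are doubling, so Assumption 1 holds. The first constraint in (7) passes noise to the face, and the second passes it to finitely many points of the face.

### C. Uniform design: a lever

Translate the cube so that $x\in[-\frac12,\frac12]^{d-1}$ and $y\in[0,1]$. Put $j=k-2$ and define scales by
$$\sigma^{k-d/2+2}=\bar h^{k-d/2},\quad\theta=\sigma^{2/5},\quad\Lambda=\theta^{-1/j},\quad H=\frac\sigma\theta,\quad S=\Lambda H,\quad r=\Lambda\sigma.$$
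Then $\sigma\ll H\ll S\to0$ and $\sigma\ll r\ll S$.

Let $U=\{x:|x_i|\ge1/4\text{ for all }i\}$, and write $|x|$ for the Euclidean norm. Fix smooth functions $\psi_0,\psi_1$ with values in $[0,1]$ such that:

- $\psi_0$ is supported in $\{|x|\le1/8\}$, $\psi_0(0)=1$, and $\psi_0\le(1-|x|^2)_+$;
- $\psi_1=0$ on $\{|x|\le1/8\}$, and $\psi_1=1$ on $U$.

Take
$$f_0=\frac{|x|^2}2\Big(\frac{y^j}{j!}-\frac{y^{j+1}}{2(j+1)!}\Big)+\int_0^y\frac{(y-t)^{k-1}}{(k-1)!}\big[\psi_0(x)1_{t\le S}-\psi_1(x)1_{t\le H}\big]dt.$$
Direct differentiation gives
$$\partial_y^kf_0=\psi_01_{y\le S}-\psi_11_{y\le H},\qquad\partial_i^2\partial_y^jf_0=1-\tfrac y2+O(Sy). \tag{8}$$
For large $n$, the second expression lies in $[1-y,1-y/4]$. Every other derivative of order $k$ is bounded by $1/4+O(S)\le1/2$. Thus $f_0\in\mathcal F_k$.

Here noise on the short segments above $U$ raises $\partial_y^je$ on the face. The longer segment above $x=0$ turns that derivative into a large function value.

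## VI. Conclusion

For $\beta>d/2$, we characterized when least squares is locally optimal over an entire Hölder ball. The lower bounds use regression functions on the boundary of the ball, and for $d\ge2$ they use the particular norm defining $\mathcal F_\beta$. Under the uniform design, our results do not decide fractional smoothness, or integer smoothness below $6d$ when $d\ge2$.

## Appendix I. Proofs of the Upper Bounds

Constants in this appendix depend only on $\beta$, $d$ and $D$.

**A good event.** Let $V$ be the span of $f_0$ and the polynomials of degree at most $\lceil\beta\rceil$. With probability at least $1-1/n$, for all axis-parallel boxes $J\subset\Omega$ and all $g\in V$,
$$|N(J)-nP(J)|\le\tfrac12nP(J)+C\lambda, \tag{9}$$
$$\Big|\sum_{X_i\in J}\varepsilon_ig(X_i)\Big|\le C\sqrt\lambda\,\|g\|_J. \tag{10}$$
Boxes select at most $(n+1)^{2d}$ subsets of $n$ points, so (9) is the relative Vapnik–Chervonenkis inequality [3, Theorem 5.1]. For (10), condition on the design. For each subset, the squared supremum over $g\in V$ with $\|g\|_J\le1$ is chi-squared with at most $\dim V$ degrees of freedom. A union bound gives (10). We work on this event.

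Doubling gives $P(B(x,r))\ge r^{\log_2D}/D$ for $r\le1$. Thus $\sup_xh(x)\to0$, and by (1), $nP(B(x,h(x)))/\lambda\to\infty$ uniformly in $x$.

Let $I$ be a ball $B(x,h(x))$ or a nonterminal block. Let $J\subset I$ be a box whose sides are at least a fixed fraction of those of $I$. Doubling and (9) then give, for large $n$,
$$N(J)\ge cN(I)>0,\qquad N(B(x,h(x)))\asymp\lambda/h(x)^{2\beta}. \tag{11}$$

**Proof of Proposition 1.** Cut $I=B(x,h(x))$ into a large fixed number of equal boxes. By Markov's inequality for polynomials, every polynomial $\pi$ of degree at most $q$ satisfies $|\pi|\ge\frac12\sup_I|\pi|$ throughout one of them. By (11), $\sup_I|\pi|\le C\|\pi\|_I/\sqrt{N(I)}$.

Let $\pi$ be the fitted polynomial minus the Taylor polynomial of $f_0$ at $x$. It is the projection of the Taylor remainder plus the noise. So (10) gives $\|\pi\|_I\le C\sqrt{N(I)}\,h(x)^\beta+C\sqrt\lambda$. Now use (11). ∎

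**Proof of Lemma 1.** The two interpolation errors at $t$ are divided differences of order $k$, multiplied by $\prod_{i<k}(t-t_i)$ and $\prod_{i>0}(t-t_i)$, respectively. Both divided differences have the sign of $w^{(k)}$. The two products have opposite signs on $[t_0,t_k]$. ∎

**Proof of Proposition 2.** Call an interval *short* if it lies in some $B(a,h(a))$. Call it *sparse* if its interior contains fewer than $k$ nodes. By construction, every block is short or sparse. By (11), a short interval satisfies
$$N(I)\,|I|^{2k}\le C\lambda. \tag{12}$$
For a block $I$, put $E_I=\|e\|_I+\sqrt\lambda$.

*Step 1: the noise.* We claim that for every subinterval $J$ of a block $I$,
$$\Big|\sum_{X_i\in J}\varepsilon_ie(X_i)\Big|\le C\sqrt\lambda\,E_I. \tag{13}$$

If $I$ is sparse, its nodes cut it into at most $k$ pieces. Inside each piece $u$ has a strict constant sign, so $\hat f^{(k)}$ is constant by (3). Thus $e$ agrees with an element of $V$ on each piece, and (10) gives (13).

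If $I$ is short, write $e=\pi+\rho$, where $\pi$ is a Taylor polynomial of degree $k-1$ at a point of $I$. Since $|e^{(k)}|\le2$, the supremum and total variation of $\rho$ on $I$ are at most $2|I|^k$. By (10) and (12), the contribution of $\pi$ is at most $C\sqrt\lambda E_I$. Summation by parts and (10) with $g=1$ bound the contribution of $\rho$ by $C|I|^k\sqrt{\lambda N(I)}\le C\lambda$.

*Step 2: a region where the error is controlled.* Let $I$ be $I_0$ or a nonterminal block. We claim that there is an interval $T\subset I$ with $|T|\ge c|I|$ and
$$\sup_T|e|\le CE_I/\sqrt{N(I)}, \tag{14}$$
and that we may take $T=I$ when $I$ is short.

Let $J=I$ if $I$ is short. Otherwise let $J\subset I$ be a node-free open interval of length at least $|I|/k$. Cut $J$ into $2k+1$ equal parts. By (11), each odd-numbered part contains a design point at which $|e|\le C\|e\|_I/\sqrt{N(I)}$.

This gives points $t_0<\dots<t_k$ with gaps at least $|J|/(2k+1)$. The interpolant of $e$ at any $k$ of them is therefore bounded on $J$ by $C\|e\|_I/\sqrt{N(I)}$.

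In the short case, the interpolation error is at most $2|I|^k$, and (12) gives (14). In the other case, $e^{(k)}$ has one sign on $J$ by (3). Lemma 1 gives (14) with $T=[t_0,t_k]$.

*Step 3: the multiplier.* Let $I=I_m$ be nonterminal, with $m\ne0$. By (10) and Cauchy–Schwarz,
$$W:=\max_{J\subset I}\Big|\sum_{X_i\in J}R_i\Big|\le C\sqrt{N(I)}\,E_I,$$
where $J$ ranges over intervals.

Take an open interval $I'\supset I$ containing no additional design points. By the definition of the blocks, it contains $k$ nodes. For $k\ge2$, we have $u\in C^{k-2}$. Rolle's theorem gives a zero in $I'$ of each of $u,\dots,u^{(k-2)}$, and two zeros of the last. Hence the step function $u^{(k-1)}$ takes both a nonnegative and a nonpositive value in $I'$. For $k=1$, this follows from the definition of a node.

The jumps of $u^{(k-1)}$ are $(-1)^kR_i$, so $|u^{(k-1)}|\le W$ on $I'$. Integrating from the zeros and shrinking $I'$ to $I$ gives, almost everywhere on $I$,
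$$|u^{(k-j)}|\le C|I|^{j-1}\sqrt{N(I)}\,E_I,\qquad1\le j\le k. \tag{15}$$

*Step 4: the weight.* Let $\delta\le1/2$ and $w_m=(1-\delta)^{|m|}$. Put $\eta=1$ on $I_0$. Moving away from $x_0$, let $\eta$ decrease smoothly by the factor $1-\delta$ across each nonterminal block, changing only inside the interval $T$ of Step 2. Keep it constant on terminal blocks. We can arrange that on $I_m$,
$$w_m\le\eta\le2w_m,\qquad|\eta^{(j)}|\le C\delta w_m|I_m|^{-j}\quad(1\le j\le k).$$

Since $\eta$ is monotone on each block, summation by parts and (13) bound that block's noise term in (4) by $Cw_m\sqrt\lambda E_{I_m}$. By (14) and (15), each integral in (4) receives at most $C\delta w_mE_{I_m}^2$ from $I_m$, because the powers of $|I_m|$ and $N(I_m)$ cancel.

A design point lies in at most two blocks, so
$$\frac12\sum_mw_m\|e\|_{I_m}^2\le C\sum_mw_m\big(\sqrt\lambda\,E_{I_m}+\delta E_{I_m}^2\big),$$
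with $C$ independent of $\delta$. Use $\sqrt\lambda E\le\delta E^2+\lambda/\delta$ and $E_I^2\le2\|e\|_I^2+2\lambda$. For a small fixed $\delta$, the error terms are absorbed on the left. Since $\sum_mw_m\le2/\delta$, the result follows. ∎

**Proof of Theorem IV.1.** Proposition 2 gives $\|e\|_{I_0}^2\le C\lambda$. The block $I_0$ is short, so (14) and (11) give
$$|e(x_0)|\le C\sqrt{\lambda/N(I_0)}\le Ch(x_0)^k.$$
The good event does not depend on $x_0$. ∎

## Appendix II. Proofs of the Lower Bounds

**Proof of Lemma 2.** We use the following entropy bound [15, Theorem 2.7.1]. A set that is bounded in the full $\beta$-Hölder norm on a cube has sup-norm metric entropy at most $Ct^{-d/\beta}$ at scale $t$. Since $\beta>d/2$, its Dudley integral converges.

Taking $f=f_0+g_\omega$ in (2) gives
$$P_n(e\,g_\omega)\ge P_n(\varepsilon g_\omega)-G,\qquad G=\sup_{g\in2\mathcal F_\beta}P_n(\varepsilon g-g^2). \tag{16}$$

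*Bound on $G$.* Cut $\Omega$ into cubes of side comparable to $\bar h$, and condition on the design. On a cube with $N$ points, write $g=\pi+\rho$, where $\pi$ is a Taylor polynomial of degree $q$. Then
$$\varepsilon g-g^2\le(\varepsilon\pi-\pi^2/2)+\varepsilon\rho+\rho^2.$$
Sum over the points of the cube and take suprema. The first term is at most half a chi-squared variable of bounded dimension.

After rescaling the cube, $\rho/\bar h^\beta$ has bounded Hölder norm. Dudley's bound therefore gives mean at most $C\bar h^\beta\sqrt N$ for the second term. The third is at most $CN\bar h^{2\beta}$. Summing over cubes,
$$n\,\mathbb EG\le C(\bar h^{-d}+n\bar h^{2\beta})\le Cn\bar h^{2\beta}.$$
Since $G\ge0$, condition (5) gives $G=o_P(\Gamma)$.

*The noise gain.* Choose $\omega_l=1\{P_n(\varepsilon g_l)>0\}$. Given the design, the variables $P_n(\varepsilon g_l)$, $l\ge1$, are independent Gaussians. The sum of their positive parts has conditional mean $(2\pi n)^{-1/2}\sum_l(P_ng_l^2)^{1/2}$ and conditional variance at most $n^{-1}\sum_lP_ng_l^2$. Moreover,
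$$\mathbb E\big|(P_ng_l^2)^{1/2}-\|g_l\|_P\big|\le\|g_l\|_\infty/\sqrt n,\qquad\mathbb E\,P_n(\varepsilon g_0)^2=\|g_0\|_P^2/n.$$
By (5), $P_n(\varepsilon g_\omega)=\big((2\pi)^{-1/2}+o_P(1)\big)\Gamma$.

*Passage to $P$.* The class $\mathcal E=\{g\in2\mathcal F_\beta:\|g\|_\infty\le1/\lambda\}$ is bounded in the full Hölder norm. Symmetrization and Dudley's bound give, for each $l\ge0$,
$$\mathbb E\sup_{g\in\mathcal E}|(P_n-P)(g\,g_l)|\le\frac{C\|g_l\|_P}{\sqrt n}\int_0^{1/\lambda}t^{-d/(2\beta)}dt.$$
These bounds sum to $o(\Gamma)$. Since $(2\pi)^{-1/2}>1/4$, inequality (16) proves the lemma. ∎

All three designs in Section V have densities bounded below, so $\sup_xt_n(x)\le C\lambda\bar h^\beta$. The alternative $\|e\|_\infty>1/\lambda$ in Lemma 2 therefore implies each claimed lower bound. We treat only the other alternative. Below, $c_0>0$ is a sufficiently small constant and $n$ is large.

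**Proof of Theorem IV.2 for noninteger $\beta$.** Use Section V-A and set $\sigma=\lambda\bar h$.

*Test functions.* Let $g_0=\phi(s(x))$, where $\phi$ vanishes on $[\sigma,\infty)$ and $\phi^{(q)}(s)=(\sigma^\alpha-s^\alpha)_+$. Then $|g_0|\le\sigma^\beta$. Every derivative of $f_0+g_0$ of order $q$ equals $\max(s,\sigma)^\alpha$.

Choose $L\asymp\sigma^{-d}$ disjoint cubes of side $\sigma$ in $[\frac12,1]^d$, with lower corners $z_l$. Fix a smooth nonzero $\Psi\ge0$ supported in $(0,1)^d$, and put
$$g_l(x)=\frac{c_0\sigma^\beta(-1)^q}{p(x)}\,(\partial_1^q\Psi)\Big(\frac{x-z_l}\sigma\Big).$$

*Feasibility.* Take two points at $\ell_1$-distance $\Delta$. A derivative of order $q$ of $\sum_l\omega_lg_l$ changes between them by at most $Cc_0\min(\Delta,\sigma)^\alpha$. It does not change unless one of the points lies in $[\frac12,1]^d$.

The increment of $\max(s,\sigma)^\alpha$ is always at most $\Delta^\alpha$. When one point lies in $[\frac12,1]^d$, there is room to spare. For $\Delta$ below a small constant $\Delta_0$, the increment is at most $C\Delta\le\Delta^\alpha/2$. For $\Delta\ge\Delta_0$, concavity bounds it by
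$$(\sigma+\Delta)^\alpha-\sigma^\alpha\le\Delta^\alpha+\Delta_0^{\alpha-1}\sigma-\sigma^\alpha\le\Delta^\alpha-\sigma^\alpha/2.$$
Hence $f_0+g_\omega\in\mathcal F_\beta$.

*Conclusion.* We have $\|g_l\|_P\asymp\sigma^{\beta+d/2}$ and $\Gamma\asymp\bar h^{2\beta}\lambda^{\beta-d/2}$, and (5) holds.

Let $v=(\partial_1^qe(0))_+$ and $M=\sup_{B(0,\sigma)}|e|$. Integration by parts and (6) give $\int eg_l\,dP\le C\sigma^{\beta+q+d}v$ for $l\ge1$. Also $\int eg_0\,dP\le\sigma^\beta M$. Lemma 2 yields
$$\sigma^qv+M\ge c\,\Gamma\sigma^{-\beta}\ge c\,\sigma^\beta\lambda^{-\beta-d/2}. \tag{17}$$

A finite difference of order $q$ along the first axis gives $v\le C(Mt^{-q}+t^\alpha)$ for $0<t\le\sigma$. If $M\le\sigma^\beta$, optimizing over $t$ gives $v\le CM^{\alpha/\beta}$. Then (17) gives $(M/\sigma^\beta)^{\alpha/\beta}\ge c\lambda^{-\beta-d/2}$. Whether or not $M\le\sigma^\beta$, we conclude that $M\ge\bar h^\beta\lambda^{-C}$.

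The density is at least $c\sigma^{-\tau}$ on $B(0,2\sigma)$. Therefore $t_n\le C(\lambda\sigma^\tau/n)^{\beta/(2\beta+d)}$ on $B(0,\sigma)$. The theorem follows for any $c<\tau\beta/(2\beta+d)^2$. ∎

**Proof of Theorem IV.2 for integer $\beta=k$ and $d\ge2$.** Use Section V-B. Let $M$ be the maximum of $|e(z,0)|$ over $z\in\{0,1/k,\dots,1\}^{d-1}$. By (7) and Lemma 1, applied one coordinate at a time,
$$\sup_x|e(x,0)|\le CM. \tag{18}$$

*Kernels.* Let $\kappa$ be the polynomial of degree below $k$ such that $\int\kappa\pi\,d\nu=\pi(0)$ whenever $\deg\pi<k$. Then $\kappa(0)=\int\kappa^2d\nu>0$. Also, $\kappa$ is orthogonal to all polynomials of degree below $k-1$ under $y\,d\nu(y)$. It therefore has $k-1$ simple zeros in $(0,1)$.

Let $Q$ be the orthogonal polynomial of degree $k$ for $\nu$, normalized by $Q(0)=\kappa(0)$. Its zeros lie in $(0,1)$, so $(-1)^kQ^{(k)}>0$.

Put $K_a=(1-a)\kappa+aQ$. For some $a_0\in(0,1)$ and all $a\in[0,a_0]$, this polynomial is positive at $0$ and has exactly $k-1$ zeros $y_i$ in $[0,1]$, all simple and interior.

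Suppose that $(-1)^kw^{(k)}\ge0$, and let $\pi$ interpolate $w$ at $0,y_1,\dots,y_{k-1}$. Then $w-\pi$ has the sign of $(-1)^k\prod_i(y-y_i)$, which is opposite to that of $K_a$. Hence
$$\int K_aw\,d\nu\le\int K_a\pi\,d\nu=(1-a)w(0). \tag{19}$$

*Test functions.* Define $\sigma$ by $\sigma^k=\bar h^{k-d/2}$, and let $A=c_0\sigma^k$. Take $L\asymp1/\sigma$ disjoint bumps $\Psi_l(x_1)$ in $[\frac1{3k},\frac2{3k}]$. Each is a copy, rescaled to width $\sigma$, of a fixed smooth nonzero function with values in $[0,1]$. Put
$$g_0=A\kappa(y),\qquad g_l=Aa_0\Psi_l(x_1)\,(Q-\kappa)(y).$$

*Feasibility.* We have $0\le(-1)^k\partial_y^kg_\omega\le1$. Since $Q(0)=\kappa(0)$, we have $|\partial_1^kg_\omega|\le y/2$. Further, $\partial_i^kg_\omega=0$ for $1<i<d$, and all mixed derivatives of order $k$ are bounded by $1/2$. Thus $f_0+g_\omega\in\mathcal F_k$.

*Conclusion.* Here $\|g_l\|_P\asymp A\sqrt\sigma$ and $\Gamma\asymp A(n\sigma)^{-1/2}\asymp\bar h^{2k}\sigma^{-1/2}$, and (5) holds.

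For each $x$, the function $g_\omega(x,\cdot)$ equals $AK_a$ for some $a\in[0,a_0]$. By (7), (19) and (18), $\int eg_\omega\,dP\le CAM$. Since $\sigma=n^{-d\tau/k}$, Lemma 2 gives
$$M\ge c(n\sigma)^{-1/2}=c\,n^{-1/2+d\tau/(2k)}.$$
Balls of radius $t$ about the grid points have mass of order $t^{d\tau}$. At those points,
$$t_n\asymp(\lambda/n)^{k/(2k+d\tau)}\le\lambda\,n^{-1/2+d\tau/(4k)}.$$
The theorem follows for any $c<d\tau/(4k)$. ∎

**Proof of Theorem IV.3.** Use Section V-C, and put $M=\|e\|_\infty$.

*Step 1: a one-sided kernel.* Let $\kappa$ now be the polynomial of degree below $k$ such that $\int_0^1\kappa\pi=\pi^{(j)}(0)$ whenever $\deg\pi<k$. Then $\kappa^{(j)}(0)=\int_0^1\kappa^2>0$. We claim that
$$\int_0^1\kappa w\le w^{(j)}(0)\qquad\text{whenever }w^{(k)}\ge0. \tag{20}$$
By Taylor's formula, the left side minus the right side equals $\int_0^1Zw^{(k)}$, where
$$Z(t)=\int_t^1\kappa(y)\frac{(y-t)^{k-1}}{(k-1)!}\,dy.$$
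This polynomial has degree at most $2k-1$ and a zero of order $k$ at $1$. The definition of $\kappa$ gives $Z(t)=-t+O(t^k)$ near $0$.

Hence $-Z(t)/(1-t)^k$ is the Taylor polynomial of degree $k-1$ of $t(1-t)^{-k}$. Its coefficients are nonnegative. So $Z\le0$ on $[0,1]$, which proves (20).

*Step 2: consequences of the active constraints.* Let $v(x)=\partial_y^je(x,0)$. Since $\partial_y^jf_0(x,0)=|x|^2/2$ and $\hat f\in\mathcal F_k$, the function $v$ is concave in each coordinate. Thus the average of $v(\pm x_1,\dots,\pm x_{d-1})$ over all signs is at most $v(0)$.

By (8), $\partial_y^ke\ge0$ on $U\times[0,H]$, and $\partial_y^ke\le0$ on $\{0\}\times[0,S]$. Apply (20) to $t\mapsto e(x,Ht)$ for $x\in U$, and to $t\mapsto-e(0,St)$. This gives
$$\int_0^H\kappa(y/H)e(x,y)\,dy\le H^{j+1}v(x),\qquad v(0)\le CS^{-j}M.$$
Let $\chi(x)\in[0,1]$ be supported in $U$ and even in each coordinate. Combining these facts gives
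$$\int\chi(x)\int_0^H\kappa(y/H)e(x,y)\,dy\,dx\le CH\Lambda^{-j}M=C\sigma M. \tag{21}$$

*Step 3: test functions.* Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $b=\kappa^{(j)}(0)H^{-j}>0$, define
$$\phi_1=\kappa(y/H)\,\zeta\Big(1+\frac{y-H}\sigma\Big),\qquad\phi_2=\frac{2b(-1)^j(\sigma-y)_+^k}{k!\,\sigma^2},\qquad\phi_3=\frac{b\,y^j}{j!}\,\zeta(y/S).$$
All three have $j$-th derivative $b$ at $0$. Also $\phi_2^{(k)}\ge0$, $\phi_1^{(k)}=0$ on $[0,H]$, and $\phi_3^{(k)}=0$ on $[0,S]$. For $0\le i\le k$,
$$|\phi_1^{(i)}|\le C\sigma^{-i},\qquad|\phi_2^{(i)}|\le C\theta^j\sigma^{-i},\qquad|\phi_3^{(i)}|\le C\Lambda^jS^{-i}. \tag{22}$$

Place $L\asymp\sigma^{1-d}$ disjoint copies of a smooth $[0,1]$-valued bump, rescaled to width $\sigma$, in $[\frac14,\frac12]^{d-1}$. Extend each to be even in every coordinate, and call the results $\chi_l$. With $\xi(x)=\zeta(|x|/r)$ and $A=c_0\sigma^{k+1}$, put
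$$g_0=A\big[(1-\xi)\phi_2+\xi\phi_3\big],\qquad g_l=A\chi_l\,(\phi_1-\phi_2).$$

*Step 4: feasibility.* By (22) and $S\ge r=\Lambda\sigma$, every derivative of $g_\omega$ of order $k$ is bounded by $Cc_0\sigma$. Only the derivatives in (8) need further checking.

The same bounds give $|\partial_i^2\partial_y^{j+1}g_\omega|\le Cc_0$. Since $\partial_y^jg_\omega(x,0)=Ab$ is constant, we get $|\partial_i^2\partial_y^jg_\omega|\le y/4$. This fits within the slack in (8).

For $\partial_y^k$ there are three regions.

- Where $\psi_1>0$ and $y\le H$, we have $\partial_y^kg_\omega=A(1-\sum_l\omega_l\chi_l)\phi_2^{(k)}\ge0$. This moves the derivative away from $-1$.
- Where $\psi_0>0$ and $y\le S$, we have $\partial_y^kg_\omega=A(1-\xi)\phi_2^{(k)}$. This lies in $[0,Cc_0\sigma\theta^j]$ and vanishes for $|x|\le r$. For $|x|>r$, the slack is $1-\psi_0\ge r^2\ge\sigma^2\ge\sigma\theta^j$.
- Elsewhere, $\partial_y^kf_0=0$.

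Hence $f_0+g_\omega\in\mathcal F_k$ for every $\omega$.

*Step 5: conclusion.* Since $j\ge2d$ and $d\ge2$,
$$\Lambda^jSr^{d-1}=\sigma\cdot\sigma^{d-1}\theta^{-2-d/j}\le\sigma. \tag{23}$$
Put $\chi=\sum_l\omega_l\chi_l$. By (22) and (23), $g_\omega$ differs from $A\chi(x)\kappa(y/H)1_{y\le H}$ by a function of $L^1$ norm at most $CA\sigma$. With (21), this gives
$$\int e\,g_\omega\,dP\le CA\sigma M.$$

For $l\ge1$, we have $\|g_l\|_P^2\asymp A^2\sigma^{d-1}H$ and $\|g_l\|_\infty\le CA$. By (23), $\|g_0\|_P^2\le CA^2H$. Moreover,
$$\Gamma\asymp An^{-1/2}\sigma^{1-d/2}\theta^{-1/2}\asymp\bar h^{2k}\theta^{-1/2}.$$
Since also $\sigma\ge\bar h$, the three conditions in (5) hold.

By the definition of $\sigma$, we have $\bar h/\sigma=\sigma^{4/(2k-d)}$. Lemma 2 now gives
$$M\ge c\,(n\sigma^d\theta)^{-1/2}=c\,\bar h^k\,\sigma^{\frac{2d}{2k-d}-\frac15}.$$
For $k\ge6d$, the exponent of $\sigma$ is at most $\frac2{11}-\frac15=-\frac1{55}$. Also $2k-d\ge22$, so $\sigma\le\bar h^{11/13}$. Therefore $M\ge c\,\bar h^{k-1/65}$. ∎
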